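# Limits of changepoint localization using blocks of conformal p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MCP algorithm of Dandapanthula and Ramdas localizes a changepoint by testing, at each candidate index, whether the conformal p-values on either side look uniform. We determine how small such a confidence set can be made. We assume independent observations, fixed pre- and post-change laws with finite $\chi^2$ divergences in both directions, and a changepoint near a fixed interior fraction of the $n$ observations.

The expected size is then at least of order $\sqrt n$ for every test that ignores the order of the p-values. This holds for every score function, including adaptive scores under the Bonferroni correction. If each side is divided into $K$ fixed blocks and only the order within blocks is ignored, the optimal worst-case expected size has order $\sqrt n,\ \sqrt{\log n},\ \sqrt{\log\log n},\dots$ for $K=1,2,3,\dots$. It is bounded exactly when $K\ge\log^*n-O(1)$. For each fixed $K$ and non-adaptive scores, we find the exact leading constant.

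Finally, for fixed continuous scores that distinguish the two laws, and exact Kolmogorov-Smirnov p-values, the MCP point estimator errs by at least order $\sqrt n$ with probability bounded away from zero. This disproves a previously reported $n^{1/4}$ rate.

## 1 Introduction

A confidence set for a changepoint lists the indices at which the distribution of an ordered dataset may plausibly have changed. The matrix of conformal p-values (MCP) algorithm of Dandapanthula and Ramdas (2025) builds such a set assuming only that the two segments are independent and exchangeable. For each candidate index, it turns the data on each side into sequential conformal p-values and applies a Kolmogorov-Smirnov (KS) test of uniformity.

Suppose that an engineer uses MCP to date a sensor failure and finds the set too wide. She could learn a better score function, replace the KS statistic, or give special treatment to the p-values near the candidate. We determine how much each of these changes can achieve.

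We measure size in the following model. Write $[n]=\{1,\dots,n\}$, and let $P\ne Q$ be mutually absolutely continuous laws on a standard Borel space, with $L=dQ/dP\in(0,\infty)$. Under $\mathbb P_\xi$, the observations $X_1,\dots,X_n$ are independent, with law $P$ up to index $\xi$ and law $Q$ afterwards. **Throughout, we assume that**
$$\kappa_0=\chi^2(Q\|P)=\mathbb E_PL^2-1\qquad\text{and}\qquad\kappa_1=\chi^2(P\|Q)$$
**are finite.** Then $D_0=\mathrm{KL}(P\|Q)$ and $D_1=\mathrm{KL}(Q\|P)$ are positive and finite. These assumptions are not needed for coverage. Our contributions are as follows.

- We prove a finite-sample lower bound of order $\sqrt{\xi/\kappa_0}+\sqrt{(n-\xi)/\kappa_1}$ on the expected size of MCP. No score function or goodness-of-fit statistic avoids it (Theorem 1).
- For interior changepoints, we find the optimal order of the expected size when each side may use $K$ empirical distributions, uniformly in $K$. Nested KS tests attain it (Theorem 2).
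- For fixed $K$, we find the optimal leading constant over all non-adaptive scores, blocks, tests and combining functions. At the 95% level, adaptive scores with the Bonferroni correction can lower it by at most 3.1% (Theorem 3).
- For fixed continuous scores that distinguish $P$ from $Q$, and exact KS p-values, we show that the error of the MCP point estimator is not $o_p(\sqrt n)$ (Theorem 4).

Section 2 reviews earlier work, and Section 3 defines the procedures. Sections 4 and 5 give the rates and constants, and Section 6 treats the point estimator. All proofs are in Appendix A.

## 2 Related work

**Guarantees for MCP.** Dandapanthula and Ramdas (2025) prove coverage, using the fact that sequential conformal p-values are i.i.d. uniform under exchangeability (Vovk et al., 2003). They recommend likelihood ratio scores and list several substitutes for the KS statistic. Bhattacharyya and Ramdas (2025, Theorem 6) state that the set has size $o(n)$ and that the point estimator is eventually within $n^{1/4}$ of the changepoint. Section 6 shows that the second statement is incorrect.

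**Other distribution-free confidence sets.** Hore and Ramdas (2026a) introduce the permutation method CONCH and observe in experiments that MCP is wider. Hore and Ramdas (2026b) introduce CLONE, which tests $O(\log n)$ nested windows around a preliminary estimate. For fixed laws and suitable scores, they obtain size $O_p(1)$ for both methods, matching the rate of a lower bound for unrestricted procedures. Thus neither bounded size nor the use of nested windows is new here. Our contribution is the lower bounds for MCP and its block extensions, and the exact tradeoff between size and the number of blocks.

**Dilution of evidence.** For online detection, Bhattacharyya and Ramdas (2026) give examples in which a long pre-change history delays a conformal martingale, and they remove the problem by restarting it. Our lower bounds describe an offline form of dilution that holds for all scores at once.

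**Mixtures and shuffling.** The scale $\sqrt n$ is familiar from the detection of a few independent non-null observations among many nulls (see Donoho and Jin, 2004). Hiding one report among independent noise reports is the basis of privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021). Su et al. (2025) identify the resulting $\chi^2/N$ information loss for $N$ reports, and Dong et al. (2022) prove Gaussian limits for adaptive compositions. We borrow these ideas, along with the identity of Pratt (1961) for expected size and the change of measure behind Stein's lemma. The additional difficulty here is that post-change conformal p-values are dependent, in a way that the score function controls.

## 3 Block rules and the windowed MCP algorithm

We first recall the matrix. Fix a candidate $t\in[n-1]$; the no-change candidate $t=n$ would add at most one to every size. For $r\le t$, let
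$$p_r^{(t)}=\frac1r\sum_{j=1}^r\Big(\mathbf 1_{s(X_j)>s(X_r)}+\theta_r\mathbf 1_{s(X_j)=s(X_r)}\Big),$$
where the $\theta_r$ are i.i.d. uniform and independent of the data. The measurable score $s$ may depend on $r$, on $t$, on the unordered bag of $X_1,\dots,X_r$, and on the vector $(X_{t+1},\dots,X_n)$.

These entries form the *left half* of column $t$. The *right half* is defined in the same way with time reversed. Following Dandapanthula and Ramdas, we call the scores *non-adaptive* if they do not use data on the other side of $t$. Such scores may still be learned from the bag.

Fix $\alpha\in(0,1)$, and let $U$ denote a vector of i.i.d. uniform variables.

**Definition 1 (Block rules).** A *$K$-block rule* specifies, for each $t$, the scores, a deterministic partition of each half into at most $K$ blocks, and a measurable function $\psi_t:[0,1]^n\to[0,1]$. This function must be *block-invariant*, meaning invariant under permutations within blocks. The rule puts $t$ in the set $\mathcal C$ with probability $\psi_t(p_1^{(t)},\dots,p_n^{(t)})$. It must be calibrated in one of two ways.

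- **Type N.** The scores are non-adaptive and $\mathbb E\psi_t(U)\ge1-\alpha$.
- **Type B (Bonferroni).** The scores are arbitrary and $\psi_t\ge1-\tau_t^0-\tau_t^1$. Here $\tau_t^0$ and $\tau_t^1$ are block-invariant $[0,1]$-valued functions of the left and right halves, with $\mathbb E\tau_t^i(U)\le\alpha/2$.

Blocks need not be intervals, and every ingredient may be designed with knowledge of $P$ and $Q$.

At the changepoint, each half is i.i.d. uniform, and the halves are independent if the scores are non-adaptive. Hence both types have coverage at least $1-\alpha$ for all independent exchangeable segments.

MCP is a one-block rule. This includes its versions with Monte Carlo calibration and with the Cramér-von Mises, Anderson-Darling, Kuiper or Wasserstein statistic. The minimum and Fisher combinations are of type N. Testing only one window next to $t$ on each side gives a two-block rule, and a weighted empirical distribution with $K$ distinct weights gives a $K$-block rule.

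For $n\ge2$, define the iterated logarithms
$$\ell_0=n,\qquad\ell_{j+1}=\max\{1,\log\ell_j\},\qquad\log^*n=\min\{j:\ell_j=1\}.$$

> **Algorithm 1: windowed MCP**
>
> **Input:** the data, a fixed score $s$, an integer $K\ge1$, and a constant $A\ge1$.
>
> 1. Set $K'=\min\{K,\log^*n\}$. For $j\in[K']$, set $b_j=\lceil A\ell_{K'-j}\rceil$ and $x_j=\log(2^{j+2}/\alpha)$.
> 2. In each half of column $t$, let window $j$ consist of the $b_j$ entries nearest the split, or the whole half if it is shorter.
> 3. Window $j$, with $b$ entries and empirical cdf $\hat F$, *passes* if $\sqrt b\,\sup_{z\in[0,1]}|\hat F(z)-z|\le\sqrt{x_j/2}$.
> 4. Return the set of $t$ for which all windows pass.

The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality states that, for i.i.d. uniforms, the statistic in step 3 exceeds $x$ with probability at most $2e^{-2x^2}$ (Massart, 1990). Each half therefore has level at most $\alpha/2$. Algorithm 1 is thus a $K$-block rule of both types, whose blocks are the differences of successive windows.

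## 4 Theoretical results

### 4.1 One block

We begin with a bound that holds at every sample size and every changepoint.

**Theorem 1 (Finite-sample lower bound).** *For every one-block rule and all $\xi,t\in[n-1]$,*
$$\mathbb P_\xi(t\in\mathcal C)\ge1-\alpha-(t-\xi)_+\sqrt{\frac{\kappa_0}{2\xi}}-(\xi-t)_+\sqrt{\frac{\kappa_1}{2(n-\xi)}}.$$

In particular, each candidate with
$$-(1-\alpha)\sqrt{\frac{n-\xi}{2\kappa_1}}\le t-\xi\le(1-\alpha)\sqrt{\frac{\xi}{2\kappa_0}}$$
is retained with probability at least $(1-\alpha)/2$. Summing gives the size bound in the introduction, provided this range lies within $[n-1]$. Collecting more data on both sides of a change therefore eventually makes MCP less precise.

### 4.2 Any number of blocks

A rule that knew $\xi$ could place a block boundary there, so we now take the worst case over nearby changepoints. Fix $\gamma\in(0,1)$ and define
$$\Xi_n=\{\xi\in[n-1]:|\xi-\gamma n|\le n^{2/3}\},\qquad\mathcal R_{n,K}=\inf_{K\text{-block rules}}\ \max_{\xi\in\Xi_n}\mathbb E_\xi|\mathcal C|.$$
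For a fixed score $s$ and independent $X\sim P$ and $Y\sim Q$, put
$$\Delta(s)=\mathbb P(s(Y)>s(X))+\tfrac12\mathbb P(s(Y)=s(X))-\tfrac12.$$
For example, $\Delta(L)=\frac14\mathbb E|L(X)-L(X')|>0$, where $X'$ is an independent copy of $X$.

**Theorem 2 (Optimal size with $K$ blocks).** *There are positive constants $c,C,n_0$, depending only on $P,Q,\alpha,\gamma$, such that for all $n\ge n_0$ and all $K\ge1$,*
$$c\sqrt{\ell_{K-1}}\le\mathcal R_{n,K}\le C\sqrt{\ell_{K-1}}.$$
*Algorithm 1 attains this order for any fixed score with $\Delta(s)\ne0$ and any fixed $A\ge72/\Delta(s)^2$. In particular, $\mathcal R_{n,K_n}$ is bounded if and only if $K_n\ge\log^*n-O(1)$.*

Here is the intuition. A block of size $b$ conceals about $\sqrt b$ misplaced observations, so smaller blocks must reject that many candidates. But blocks of total size $B$ are fooled with probability about $e^{-D_0B}$, which is the chance that all of their observations look pre-change. Consecutive block sizes can therefore differ by at most one exponentiation.

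## 5 How much can be gained by choosing the score and the test?

For fixed $K$, these choices can only improve the constant in Theorem 2. We now identify the best constant. Define
$$(\sigma_0^2,\sigma_1^2)=\begin{cases}\left(\dfrac{\gamma n}{\kappa_0},\ \dfrac{(1-\gamma)n}{\kappa_1}\right),&K=1,\\[3mm]\left(\dfrac{\ell_{K-1}}{2\kappa_0D_0},\ \dfrac{\ell_{K-1}}{2\kappa_1D_1}\right),&K\ge2.\end{cases}$$
Let $\Phi$ and $\varphi$ be the standard normal cdf and density, and put $M=\Phi/\varphi$. For independent standard normals $Z_0,Z_1$, let $G=\sigma_0M(Z_0)+\sigma_1M(Z_1)$, and let $q$ be its $(1-\alpha)$-quantile. Set
$$\Gamma_\alpha(\sigma_0,\sigma_1)=\mathbb E[G\,\mathbf 1_{G\le q}].$$
This function is homogeneous of degree one, and $\sigma_0/\sigma_1$ does not depend on $n$. Write $\mathcal R^{\mathrm N}_{n,K}$ and $\mathcal R^{\mathrm B}_{n,K}$ for the optimal sizes within each type.

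**Theorem 3 (Sharp constants).** *Fix $K\ge1$ and let $z=\Phi^{-1}(1-\alpha/2)$. As $n\to\infty$,*
$$\mathcal R^{\mathrm N}_{n,K}=(1+o(1))\,\Gamma_\alpha(\sigma_0,\sigma_1),\qquad\mathcal R^{\mathrm B}_{n,K}\ge(1-o(1))(1-\alpha)z\,(\sigma_0+\sigma_1).$$
*The first value is approached with left score $L$, right score $1/L$, and blocks that are intervals.*

The event $\{G\le q\}$ minimizes $\mathbb E[G\mathbf 1_E]$ among events $E$ of probability at least $1-\alpha$. Comparing it with $\{Z_0\le z,Z_1\le z\}$ gives
$$\Gamma_\alpha(\sigma_0,\sigma_1)\le\Phi(z)\big(z\Phi(z)+\varphi(z)\big)(\sigma_0+\sigma_1).$$
At $\alpha=0.05$ this coefficient is about $1.920$, while $(1-\alpha)z\approx1.862$. So a Bonferroni rule that learns its scores from the opposite side saves at most 3.1% asymptotically over the best non-adaptive rule.

## 6 The point estimator

MCP also outputs a maximizer $\hat\xi$ of its combined p-value $p_t$. Theorem 1 concerns one column at a time, so this estimator needs a separate argument.

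**Theorem 4 (Error of the point estimator).** *Run MCP with fixed left and right scores, each having atomless and distinct laws under $P$ and $Q$. Use exact KS p-values and the minimum or Bonferroni combination. If $\xi/n\to\gamma$, there is $c>0$ such that, however ties between maximizers are broken,*
$$\liminf_{n\to\infty}\mathbb P_\xi\big(|\hat\xi-\xi|>c\sqrt n\big)>0.$$

The theorem applies to a Gaussian mean change with the identity or likelihood ratio score. It therefore contradicts the $n^{1/4}$ rate in Theorem 6 of Bhattacharyya and Ramdas (2025), which Dandapanthula and Ramdas quote.

That rate is derived from the assertion, in Theorem 4 of the former paper, that the empirical cdf of the first $\xi+O(n^{1/4})$ p-values stays away from the uniform cdf. However, the first $\xi$ of these are i.i.d. uniform, and the rest move the empirical cdf by only $O(n^{-3/4})$. The coverage guarantee of MCP is unaffected.

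## 7 Conclusion

Under our assumptions, MCP has expected size at least of order $\sqrt n$ because it discards the order of its p-values. Each further block replaces the quantity under the square root by its logarithm, until about $\log^*n$ blocks give bounded size. We have not determined the exact constant for adaptive scores. We also have not treated infinite $\chi^2$ divergence or data-dependent blocks.

## Appendix A: Proofs of main results

Reversing time exchanges the two halves and the laws $P$ and $Q$. We therefore give one-sided arguments only for $t=\xi+m>\xi$, and write $\kappa=\kappa_0$, $D=D_0$ and $p_r=p_r^{(t)}$. Unmarked integrals are over $[0,1]$.

### A.1 The finite-sample bound

We first bound how much a bag reveals about which of its elements came from $Q$. Let $X_1,\dots,X_r$ be independent, with $k$ of them drawn from $Q$ and the others from $P$, where $1\le k<r$. Put $\rho=k/r$. With $e_k$ the elementary symmetric polynomial of degree $k$, define
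$$\pi_i(x)=\frac{L(x_i)\,e_{k-1}\big((L(x_j))_{j\ne i}\big)}{e_k\big(L(x_1),\dots,L(x_r)\big)},\qquad\text{so that }\sum_{i=1}^r\pi_i(x)=k.$$
Given the bag $x_1,\dots,x_r$, each arrangement has probability proportional to the product of $L$ over the $Q$-indices. Hence a given $Q$-index carries $x_i$ with probability $\pi_i(x)/k$. A given $P$-index carries it with probability $(1-\pi_i(x))/(r-k)$.

**Lemma 1 (Posterior weights).** *Let $w_i=\pi_i(X)/\rho$ and $H=r^{-1}\sum_i(w_i-1)^2$. Then $\mathbb EH\le\kappa$. If $r\to\infty$ and $k/r\to0$, then $\mathbb E(H-\kappa)_+\to0$, and for every $a>0$,*
$$\limsup\ \mathbb E\,\frac1r\sum_i(w_i-a)_+^2\le\eta(a):=\mathbb E_P[L^2-(L\wedge a)^2].$$

*Proof.* Write $L_i=L(X_i)$ and fix a $Q$-index $j$. Conditioning on the bag gives $\mathbb E\pi_j=\mathbb E\sum_i\pi_i^2/k=\rho(1+\mathbb EH)$.

We have $\pi_j=L_jR/(1+L_jR)$, where $R=e_{k-1}/e_k$ is computed from the other coordinates. Put $f(l)=\mathbb E[lR/(1+lR)]$. Since $f(l)/l$ is decreasing, $L$ and $f(L)/L$ have nonpositive covariance under $Q$. Thus
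$$\mathbb E\pi_j=\mathbb E_Qf(L)\le\mathbb E_QL\cdot\mathbb E_Q[f(L)/L]=(1+\kappa)\,\mathbb E_Pf(L).$$

Now $\mathbb E_Pf(L)=\mathbb E\pi_j(X')$, where $X'$ has coordinate $j$ redrawn from $P$. All $P$-indices of $X'$ have this same mean weight. For a remaining $Q$-index $i$, symmetrization gives
$$\mathbb E[\pi_i(X')-\pi_j(X')]=\tfrac12\mathbb E[(L_i-L_j)(\pi_i-\pi_j)]\ge0,$$
where both coordinates have law $P$ in the middle expression. The inequality holds because $\pi_i-\pi_j$ has the sign of $L_i-L_j$. As the weights sum to $k$, we get $\mathbb E\pi_j(X')\le\rho$. This proves $\mathbb EH\le\kappa$.

For the limits, let $j$ be a $P$-index. Let $\bar e_i=e_i/\binom{r-1}{i}$, computed without coordinate $j$, and put $J=\bar e_{k-1}/\bar e_k$. Then
$$w_j=\frac{L_jJ}{1-\rho+\rho L_jJ}.$$
Relative to $P^{r-1}$, the function $\bar e_i$ is the density of a shuffled sample containing $i$ draws from $Q$. So $\mathbb E|J-1|$ is the $L^1$ distance between the shuffled laws with $k-1$ and $k$ such draws. These two laws arise by adding $k-1$ draws from $Q$ to samples of size $r-k$ containing zero and one such draw. By data processing,
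$$\mathbb E|J-1|\le\mathbb E_P\Big|\frac1{r-k}\sum_{i\le r-k}L_i-1\Big|\le\sqrt{\frac\kappa{r-k}}\to0.$$

Hence $w_j-L_j\to0$ in probability. Since $\rho\to0$, the average $H_a=r^{-1}\sum_i(w_i\wedge a)^2$ converges in $L^1$ to $\mathbb E_P(L\wedge a)^2\le1+\kappa$. The first part of the lemma now gives $\limsup\mathbb E(1+H-H_a)\le\eta(a)$. Both limits follow from $\eta(a)\to0$ and the inequalities
$$(w-a)_+^2\le w^2-(w\wedge a)^2,\qquad(H-\kappa)_+\le(1+H-H_a)+(H_a-1-\kappa)_+.\qquad\square$$

Next we hide each post-change entry among uniform entries. For $I\subseteq(\xi,t]$, let $\mathbb P'$ be the product law with $X_i\sim P$ for $i\in[\xi]\cup I$ and $X_i\sim Q$ otherwise.

Give each $r\in(\xi,t]$ a *cell*, consisting of $r$ and $N_r-1$ indices from $[\xi]$. The cells must be disjoint, and each must lie within one block. Let $V_r$ list the p-values in this cell in uniformly random order.

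**Lemma 2 (Cells).** *Under $\mathbb P'$, the following hold for arbitrary scores.*

*(i) The left entries outside the cells are i.i.d. uniform and independent of $(V_r)$. Given $V_{r+1},\dots,V_t$, the vector $V_r$ has density $N_r^{-1}\sum_ig_r(u_i)$, where $g_r$ is the conditional density of $p_r$.*

*(ii) If $I=\varnothing$, $\xi\to\infty$ and $m=o(\xi)$, then*
$$\max_r\mathbb E'\Big(\int(g_r-1)^2-\kappa\Big)_+\to0,\qquad\limsup\ \max_r\mathbb E'\!\int(g_r-a)_+^2\le\eta(a).$$

*(iii) We have $\mathbb P'(t\in\mathcal C)\ge1-\alpha-\delta$, where*
$$2\delta^2=\sum_{r\in(\xi,t]\setminus I}\frac\kappa{N_r}+\frac{|I|m^2\kappa}{\xi^2}.$$

*Proof.* Let $\mathcal G_r$ be generated by the bag of $X_1,\dots,X_r$, the later observations, and $\theta_{r+1},\dots,\theta_t$. These $\sigma$-fields grow as $r$ decreases. Both the score function at step $r$ and the entries $p_{r+1},\dots,p_t$ are $\mathcal G_r$-measurable.

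Given $\mathcal G_r$, write $\tilde w_i/r$ for the probability that $X_r$ is element $i$ of the bag. Each class of tied scores corresponds to an interval of possible p-values, of length equal to the class size divided by $r$. On that interval, the conditional density $\tilde g_r$ of $p_r$ is the average of $\tilde w_i$ over the class. Therefore
$$\int F(\tilde g_r)\le\frac1r\sum_iF(\tilde w_i)\qquad\text{for every convex }F.\tag{1}$$

For $r\le\xi$, all these weights equal one. So $p_1,\dots,p_\xi$ are i.i.d. uniform and independent of $\mathcal G_\xi$. This proves (i), with $g_r=\mathbb E'[\tilde g_r\mid V_{r+1},\dots,V_t]$.

For $r\in(\xi,t]\setminus I$, we have $\tilde w_i=w_i$. Lemma 1, (1) and Jensen's inequality then give (ii), and also $\mathbb E'\int(g_r-1)^2\le\kappa$.

For $r\in I$, either the bag contains no draw from $Q$ and $\tilde w_i=1$, or
$$\tilde w_i-1=-\frac{k}{r-k}(w_i-1),\qquad k\le m,\quad r-k\ge\xi.$$
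In both cases $\mathbb E'\int(g_r-1)^2\le m^2\kappa/\xi^2$.

The conditional $\chi^2$ divergence of $V_r$ from uniform is $N_r^{-1}\int(g_r-1)^2$. By the chain rule and $\mathrm{KL}\le\chi^2$, the law of $(V_r)$ has KL divergence at most $2\delta^2$ from uniform. By Pinsker's inequality and (i), any block-invariant $[0,1]$-valued function of the left half has mean within $\delta$ of its mean under $U$.

The right half is i.i.d. uniform under $\mathbb P'$. For type B, apply the last bound to $\tau_t^0$. For type N, the halves are independent, so apply it to $\psi_t$ averaged over the right half. This proves (iii). $\square$

*Proof of Theorem 1.* Take $I=\varnothing$ and $N_r=\lfloor t/m\rfloor\ge\xi/m$ in Lemma 2. Then $2\delta^2\le m^2\kappa/\xi$. The case $t=\xi$ is the coverage guarantee. $\square$

### A.2 The rate for every number of blocks

Define
$$\Sigma_t=\sum_{\xi:\,1\le|\xi-t|\le n^{3/5}}\mathbb P_\xi(t\in\mathcal C).$$
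Average the expected size over $\Xi_n$, exchange the sums, and discard the $t$ within $n^{3/5}$ of its endpoints. For every rule, this gives
$$\max_{\xi\in\Xi_n}\mathbb E_\xi|\mathcal C|\ge1-\alpha+\big(1-O(n^{-1/15})\big)\min_{t\in\Xi_n}\Sigma_t.\tag{2}$$
Let $n_1\le\dots\le n_K$ be the sizes of the left blocks of column $t$, padded with zeros if necessary. Put $B_j=n_1+\dots+n_j$ and $B_0=0$.

**Lemma 3 (Growth of the blocks).** *For each $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that, for all large $n$, uniformly over $K$, over rules and over $t\in\Xi_n$,*
$$B_{j+1}\le C_\varepsilon(1+\Sigma_t)^2e^{2(D+\varepsilon)B_j},\qquad0\le j<K.$$

*Proof.* Put $c_0=\min\{1,(1-\alpha)/(4\sqrt\kappa)\}$. Take $1\le m\le c_0\sqrt{n_{j+1}}$ and $\xi=t-m$. Let $I$ be the set of indices in $(\xi,t]$ that lie in the $j$ smallest blocks, and give them singleton cells. Every other index in $(\xi,t]$ can be given a cell of size $\lfloor n_{j+1}/m\rfloor\ge n_{j+1}/(2m)$.

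Since $m\le\sqrt n$, Lemma 2 applies with $\delta^2\le c_0^2\kappa+O(n^{-1/2})$. Hence $\mathbb P'(t\in\mathcal C)\ge(1-\alpha)/2$ for large $n$.

For i.i.d. draws from $P$, the strong law shows that the supremum over $k\ge0$ of $-\sum_{i\le k}\log L_i-(D+\varepsilon)k$ is almost surely finite. As $|I|\le B_j$, there is therefore $c_\varepsilon>0$ such that
$$\frac{d\mathbb P_\xi}{d\mathbb P'}=\prod_{i\in I}L(X_i)\ge c_\varepsilon e^{-(D+\varepsilon)B_j}$$
outside an event of $\mathbb P'$-probability at most $(1-\alpha)/4$. Changing measure and summing over $m$ gives
$$\Sigma_t\ge\lfloor c_0\sqrt{n_{j+1}}\rfloor\,\frac{1-\alpha}4\,c_\varepsilon e^{-(D+\varepsilon)B_j}.$$
Solve for $n_{j+1}$, and add $B_j\le e^{2DB_j}/(2D)$. $\square$

The upper bound rests on the power of a single window.

**Lemma 4 (Power of a window).** *Use a fixed score with $\Delta=\Delta(s)$, and suppose that left window $j$ has $b$ entries. Under $\mathbb P_\xi$, it passes with probability at most*
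$$e^{x_j/9}\exp\Big(-\frac{\Delta^2\xi^2(m\wedge b)^2}{9t^2b}\Big).$$

*Proof.* Let $S$ be the sum of $\frac12-p_r$ over the window. Since $S=b\int(\hat F(z)-z)\,dz$, passing implies $|S|\le\sqrt{bx_j/2}$. We have $\mathbb Ep_r=\frac12$ for $r\le\xi$, and $\mathbb Ep_r=\frac12-\Delta\xi/r$ for $r>\xi$. Hence $|\mathbb ES|\ge|\Delta|(m\wedge b)\xi/t$.

Let $a_r$ indicate membership in the window. Changing $(X_i,\theta_i)$ changes $S$ by at most $c_i=a_i+\sum_{r>i}a_r/r$. Hardy's inequality, $\sum_i(\sum_{r\ge i}a_r/r)^2\le4\sum_ra_r^2$, gives $\sum_ic_i^2\le9b$.

McDiarmid's inequality bounds the probability of a one-sided deviation $v$ by $\exp(-2v^2/\sum_ic_i^2)$. Take $v=(|\mathbb ES|-\sqrt{bx_j/2})_+$ and use $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$. $\square$

*Proof of Theorem 2.* For the lower bound, fix $t\in\Xi_n$ and take $\varepsilon=1$ in Lemma 3. Put
$$a=\max\{2(D+1),1/\gamma\},\qquad y=2aC_1(1+\Sigma_t)^2,\qquad v_j=2aB_j.$$
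Then $v_1\le y$, $v_{j+1}\le ye^{v_j/2}$, and $v_K=2at\ge n$ for large $n$. If $v_j\le T$ and $T\ge y$, then $v_{j+1}\le Te^{T/2}\le e^T$. So $n$ is at most the $(K-1)$-fold exponential of $y$, which gives $\ell_{K-1}\le y$. Now apply (2).

For the upper bound, put $c_1=\Delta^2/36$. The largest window is the whole half, so by Lemma 4 the candidates with $m>\xi$ contribute $o(1)$ in total. For $m\le\xi$, the same lemma gives
$$\mathbb P_\xi(t\in\mathcal C)\le C2^j\exp\big(-c_1(m\wedge b_j)^2/b_j\big)\qquad\text{for each }j\in[K'].\tag{3}$$
Taking $j=1$, the range $m\le b_1$ contributes $O(\sqrt{b_1})=O(\sqrt{\ell_{K-1}})$. Here we use that $\ell_{K'-1}\le e$ when $K>\log^*n$.

Put $y_j=\ell_{K'-j}$, so that $y_{j+1}=e^{y_j}$ and $y_j\ge j$. Since $c_1A\ge2$, the ranges $b_j<m\le b_{j+1}$ together contribute at most
$$\sum_{j<K'}2Ae^{y_j}\cdot C2^je^{-2y_j}\le2AC\sum_{j\ge1}(2/e)^j<\infty.\tag{4}$$
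These ranges cover all remaining $m$, because $b_{K'}\ge n$.

Finally, $\ell_{K_n-1}$ is bounded exactly when boundedly many further iterations reduce it to one. This is equivalent to $K_n\ge\log^*n-O(1)$. $\square$

### A.3 The sharp constants

We now replace Pinsker's inequality by an asymptotically exact comparison with a Gaussian shift.

**Lemma 5 (Gaussian bound).** *Let $t/n\to\gamma$, and let $\sigma\to\infty$ with $\sigma=O(\sqrt n)$. Suppose that the smallest left block has at least $(1-o(1))\kappa\sigma^2$ entries. Let $\psi_n$ be block-invariant $[0,1]$-valued functions of the left half, with $\liminf\mathbb E\psi_n(U)\ge y\in[0,1]$. Then, for arbitrary scores and every $u>0$,*
$$\liminf\mathbb E_{t-\lceil u\sigma\rceil}\psi_n\ge\Phi(\Phi^{-1}(y)-u).$$

*Proof.* Let $m=\lceil u\sigma\rceil$ and $I=\varnothing$. We can choose cells of a common size $N\sim\kappa\sigma^2/m$, so that $N\to\infty$ and $m\kappa/N\to u^2$. Number them $j=1,\dots,m$ in decreasing order of $r$. By Lemma 2(i), we may average out the other entries and regard $\psi_n$ as a function of the cells.

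Write $\mathbb E_\circ$ for expectation under uniform cells and $\mathbb E$ for expectation under $\mathbb P_{t-m}$. The likelihood ratio of the first $j$ cells is $\Lambda_j=\prod_{i\le j}(1+Y_i)$, where $Y_j$ is the average of $g_j-1$ over cell $j$. Given the earlier cells, $Y_j$ has mean zero under $\mathbb E_\circ$. Define
$$v_j=\mathbb E_\circ[Y_j^2\mid\text{past}]=\frac1N\int(g_j-1)^2,\qquad d_j=\mathbb E_\circ[Y_j^2\wedge|Y_j|^3\mid\text{past}].$$
We claim that
$$\mathbb E\Big(\sum_jv_j-u^2\Big)_+\to0,\qquad\mathbb E\max_jv_j\to0,\qquad\mathbb E\sum_jd_j\to0.\tag{5}$$
The first two limits follow from $\mathbb E\sum_j(v_j-\kappa/N)_+\to0$, which holds by Lemma 2(ii).

For the third, split $g_j=(g_j\wedge a)+(g_j-a)_+$, and let $Y_j=Y'+Y''$ be the corresponding centered averages. Then $Y_j^2\wedge|Y_j|^3\le8|Y'|^3+4(Y'')^2$. The fourth moment of $Y'$ is at most $3a^4/N^2$, so
$$d_j\le24a^3N^{-3/2}+\frac4N\int(g_j-a)_+^2.$$
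Sum over $j$, apply Lemma 2(ii), and let $a\to\infty$. This proves (5).

Let $a_j=(u^2-\sum_{i\le j}v_i)_+$ be the unused variance. Append one more observation, with law $\mathcal N(0,1)$ under $\mathbb E_\circ$ and $\mathcal N(\sqrt{a_m},1)$ under $\mathbb E$. Let $T$ be the log-likelihood ratio of the enlarged experiment.

For $\nu\in\mathbb R$, put $\zeta=(\mathrm i\nu-\nu^2)/2$ and $F_j=\Lambda_j^{\mathrm i\nu}e^{\zeta a_j}$. Then $|F_j|\le1$, $F_0=e^{\zeta u^2}$, and $\mathbb EF_m=\mathbb Ee^{\mathrm i\nu T}$. For $x\ge-1$, Taylor expansion near zero and a quadratic bound elsewhere give
$$|(1+x)^{1+\mathrm i\nu}-1-(1+\mathrm i\nu)x-\zeta x^2|\le C_\nu(x^2\wedge|x|^3).$$
Therefore $\mathbb E[(1+Y_j)^{\mathrm i\nu}\mid\text{past}]=1+\zeta v_j+O(d_j)$. Since $a_j$ is determined by the earlier cells, setting $v_j'=a_{j-1}-a_j\in[0,v_j]$ gives
$$|\mathbb EF_j-\mathbb EF_{j-1}|\le C_\nu'\,\mathbb E[d_j+(v_j-v_j')+(v_j')^2].$$
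Here $\sum_j(v_j-v_j')=(\sum_jv_j-u^2)_+$ and $\sum_j(v_j')^2\le u^2\max_jv_j$. By (5), $\mathbb Ee^{\mathrm i\nu T}\to e^{\zeta u^2}$. Thus $T$ converges in law to $\mathcal N(u^2/2,u^2)$ under the alternative.

For $0<y<1$, put $c=\Phi^{-1}(y)$ and $\lambda=e^{uc-u^2/2}$. Then
$$\mathbb E\psi_n+\lambda\mathbb E_\circ(1-\psi_n)\ge\mathbb E\min\{1,\lambda e^{-T}\}\to\Phi(c-u)+\lambda(1-y),$$
which proves the claim. The case $y=0$ is trivial, and the case $y=1$ follows by letting $y\uparrow1$. $\square$

*Proof of Theorem 3, lower bounds.* By (2), it suffices to bound $\Sigma_t$ from below along arbitrary sequences of rules and of $t\in\Xi_n$. Passing to a subsequence, we may assume that $\Sigma_t=O(\sqrt{\ell_{K-1}})$.

If $K\ge2$, Lemma 3 gives $2(D+\varepsilon)B_j\ge\log B_{j+1}-O(\log\ell_{K-1})$. Downward induction from $B_K=t$ yields
$$B_j\ge(1-o(1))\frac{\ell_{K-j}}{2(D+\varepsilon)},\qquad1\le j<K.$$
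As $\varepsilon$ is arbitrary, $n_1\ge(1-o(1))\kappa\sigma_0^2$. This also holds for $K=1$, where $n_1=t$. So Lemma 5 applies to the left half with $\sigma=\sigma_0$, and by symmetry to the right half with $\sigma=\sigma_1$.

For type B, apply it to $1-\tau_t^0$. The right half is uniform when $\xi<t$, so $\mathbb E_\xi\tau_t^1\le\alpha/2$. By Fatou's lemma, the terms of $\Sigma_t$ with $\xi<t$ sum to at least
$$(1-o(1))\,\sigma_0\int_0^\infty\big(\Phi(z-u)-\alpha/2\big)_+\,du=(1-o(1))\,\sigma_0(1-\alpha)z.$$
Adding the other side proves the bound.

For type N, put $\omega_i=\sigma_i/(\sigma_0+\sigma_1)$ and $q'=q/(\sigma_0+\sigma_1)$, which do not depend on $n$. Take the density of the left half under $\mathbb P_{t-m}$, and average it over permutations within blocks. Let $S_0$ be the sum of these densities over $1\le m\le n^{3/5}$, divided by $\sigma_0+\sigma_1$. Define $S_1$ in the same way from the right half under $\mathbb P_{t+m}$. Evaluated at $U$, the variables $S_0$ and $S_1$ are independent, and
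$$\frac{\Sigma_t}{\sigma_0+\sigma_1}=\mathbb E[\psi_t(U)(S_0+S_1)]\ge q'(1-\alpha)-\mathbb E(q'-S_0-S_1)_+.\tag{6}$$

Fix $\lambda$, and apply Lemma 5 to $\mathbf 1_{S_0<\lambda}$ along any subsequence on which its mean tends to a limit $\Phi(c)$, with $c\in[-\infty,\infty]$. Fatou's lemma gives
$$\liminf\mathbb E[S_0\mathbf 1_{S_0<\lambda}]\ge\omega_0\int_0^\infty\Phi(c-u)\,du=\omega_0\mathbb E[M(Z_0)\mathbf 1_{Z_0\le c}].$$
It follows that
$$\mathbb E(\lambda-S_0)_+\le\mathbb E(\lambda-\omega_0M(Z_0))_++o(1).$$
Both expectations are 1-Lipschitz in $\lambda$ and vanish for $\lambda\le0$, so the error is uniform over $\lambda\le q'$. The same holds for $S_1$.

By independence, we may replace first $S_0$ and then $S_1$ in (6) by $\omega_0M(Z_0)$ and $\omega_1M(Z_1)$, at a cost of $o(1)$. This gives
$$\Sigma_t\ge q(1-\alpha)-\mathbb E(q-G)_+-o(\sigma_0)=\Gamma_\alpha(\sigma_0,\sigma_1)-o(\sigma_0).\qquad\square$$

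The remaining proofs use a coupling. For a fixed score $s$, define the population p-value
$$\bar p_r=P\{x:s(x)>s(X_r)\}+\theta_rP\{x:s(x)=s(X_r)\}.$$
These variables are independent, and $\bar p_r$ is uniform when $X_r\sim P$.

Suppose that $\xi/n\to\gamma$. Apply DKW to the first $\xi$ scores, and note that $n^{3/5}$ further observations move their empirical cdf by $O(n^{-2/5})$. For large $n$, we obtain
$$|p_r-\bar p_r|\le2n^{-1/3}\qquad\text{for all }\xi<r\le\min\{t,\xi+n^{3/5}\},\tag{7}$$
outside an event of probability at most $2\exp(-2\xi n^{-2/3})$.

*Proof of Theorem 3, upper bound.* Fix $0<\varepsilon<\min\{1/10,\alpha/3,D_0/4,D_1/4\}$. We describe the left half, with score $L$; the right half is its mirror image.

Let $h(u)$ be the $(1-u)$-quantile of $L$ under $P$. Then $L(X_r)=h(\bar p_r)$ almost surely, so $\bar p_r$ has density $h$ when $X_r\sim Q$. Also $\int(h-1)^2=\kappa$ and $\int\log h=-D$. Choose Lipschitz functions $f,g$ with
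$$\int f=\int g=0,\qquad\int f^2=1,\qquad\mu:=\int fh\ge(1-\varepsilon)\sqrt\kappa,\qquad\int e^{-g}h\le e^{-(D-\varepsilon)}.$$
To obtain $f$, approximate $(h-1)/\sqrt\kappa$ in $L^2$. To obtain $g$, truncate $\log h$ at $\pm a$ for large $a$, approximate it boundedly by a Lipschitz function, and center it. The truncation step is justified by dominated convergence, with dominating function $\max\{1,h\}$.

Keep the window sizes $b_j$ of Algorithm 1 for $j\ge2$, with $A=72/\Delta(L)^2$. If $K=1$, put $b_1=n$ and $\beta=\gamma n$. If $K\ge2$, put
$$b_1=\beta=\Big\lceil\frac{(1/2+2\varepsilon)\ell_{K-1}}{D-3\varepsilon}\Big\rceil.$$
Let $T_0$ be the sum of $f(p_r)$ over window 1, divided by the square root of its number of entries. Let $T_1$ be its counterpart on the right. Retain $t$ when all of the following hold.

1. All windows pass the KS tests of Algorithm 1, with $\alpha$ replaced by $\varepsilon$.
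2. If $K\ge2$, the sum of $g(p_r)$ over window 1 is at most $\varepsilon b_1$, and likewise on the right.
3. The statistic $\sigma_0M(T_0)+\sigma_1M(T_1)$ is at most its $(1-\alpha+2\varepsilon)$-quantile under $U$.

By Chebyshev's inequality, condition 2 fails under $U$ with probability $o(1)$, uniformly in $t$. For large $n$, this is therefore a $K$-block rule of type N.

Take any sequence $\xi\in\Xi_n$. As before, the candidates with $m>\xi$ contribute $o(1)$. We divide the others into ranges, using a large constant $a$.

*The range $m\le a\sqrt\beta$.* Let $m=\lceil u\sqrt\beta\rceil$. The entries with $r\le\xi$ obey the central limit theorem. By (7) and the law of large numbers, the other $m$ entries contribute $u\mu+o_p(1)$ to $T_0$. Thus $(T_0,T_1)$ converges in law to $(Z_0+u\mu,Z_1)$.

Let $q_\varepsilon$ be the $(1-\alpha+2\varepsilon)$-quantile of $G$. The cdf of $G$ is continuous and strictly increasing on $(0,\infty)$, so the threshold in condition 3 is $(1+o(1))q_\varepsilon$. By bounded convergence and the identity $\int_0^\infty e^{ux-u^2/2}du=M(x)$, this range contributes at most
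$$\frac{\sqrt\beta}{\mu}\Big(\mathbb E[M(Z_0)\mathbf 1_{G\le q_\varepsilon}]+o(1)\Big).\tag{8}$$

*The range $a\sqrt\beta<m\le b_1$.* By (3) with $j=1$, this range contributes at most $\sqrt\beta$ times a quantity that tends to zero as $a\to\infty$, uniformly in $n$. When $K=1$, no candidates remain.

*The range $b_1<m\le b_2^{1/2+\varepsilon}$.* Here window 1 is entirely post-change and $m\le n^{3/5}$. On the event (7), condition 2 implies $\sum g(\bar p_r)\le2\varepsilon b_1$. By Markov's inequality, this has probability at most
$$e^{2\varepsilon b_1}\Big(\int e^{-g}h\Big)^{b_1}\le e^{-(D-3\varepsilon)b_1}\le\ell_{K-2}^{-1/2-2\varepsilon}.$$
As $b_2=O(\ell_{K-2})$, this range contributes $o(1)$.

*The range $m>b_2^{1/2+\varepsilon}$.* By (3) with $j=2$, the part up to $b_2$ contributes $O(b_2e^{-c_1b_2^{2\varepsilon}})=o(1)$. The rest contributes $O(1)$, by the terms $j\ge2$ of (4).

Finally, $\sqrt\beta/\mu\le(1+O(\varepsilon)+o(1))\sigma_0$. Add (8) to its counterpart on the other side. Then let $n\to\infty$, $a\to\infty$ and $\varepsilon\to0$, in that order. This gives $\limsup\mathcal R^{\mathrm N}_{n,K}/\Gamma_\alpha(\sigma_0,\sigma_1)\le1$. $\square$

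### A.4 The point estimator

*Proof of Theorem 4.* Let $W_t^{(0)}$ and $W_t^{(1)}$ be the KS distances of the two halves from uniform, multiplied by $\sqrt t$ and $\sqrt{n-t}$. Let $\mathbb G_0$ and $\mathbb G_1$ be the uniform empirical processes of the halves of column $\xi$, and let $\|\cdot\|$ be the supremum norm. By Donsker's theorem, these processes converge jointly to independent Brownian bridges $\mathbb B_0,\mathbb B_1$.

We first show that the use of different randomizers in different columns is negligible. Scores have no ties, so $|p_r^{(t)}-p_r^{(\xi)}|\le1/r$ for $r\le t\wedge\xi$. The number of these entries below any level therefore changes by at most
$$\max_{x\in\{0,1/n,\dots,1\}}\#\{r\le\xi:|p_r^{(\xi)}-x|\le2/r\}.$$
Each count is a sum of independent indicators with mean $O(\log n)$. By a Chernoff bound and a union bound, the maximum is at most $\log^2n$ with probability tending to one. The same holds on the right.

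Adding or deleting one entry changes a centered counting function by at most one. Hence, for a constant $C$ depending only on $\gamma$ and every fixed $c>0$,
$$\max_{|t-\xi|\le c\sqrt n}\big|W_t^{(0)}-\|\mathbb G_0\|\big|\le Cc+o_p(1).\tag{9}$$

Let $d(x)=\mathbb P(\bar p_r\le x)-x$ for $X_r\sim Q$, using the left score. Since $Q\ll P$, the function $d$ is continuous and vanishes at $0$ and $1$. It is not identically zero, because the score is almost surely a function of $\bar p_r$ and has different laws under $P$ and $Q$.

Take $t^*=\xi+\lceil\sqrt\xi\rceil$. By (7) and the Glivenko-Cantelli theorem, the entries added to the left half contribute the drift $d$. The entries deleted from the right half are i.i.d. uniform, so their centered counting function is $O_p(n^{1/4})$. Thus
$$W_{t^*}^{(0)}=\|\mathbb G_0+d\|+o_p(1),\qquad W_{t^*}^{(1)}=\|\mathbb G_1\|+o_p(1).\tag{10}$$

Let $w_*$ be the median of $\|\mathbb B_0\|$. A Brownian bridge has positive probability of lying in any uniform neighborhood of a continuous function that vanishes at both endpoints. Apply this to $-\lambda d$ for large $\lambda$. We obtain $\delta>0$ and $a<\infty$ such that the event
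$$\max\{\|\mathbb B_0+d\|,\ \|\mathbb B_1\|,\ w_*\}+3\delta<\|\mathbb B_0\|<a$$
has positive probability. This event is open, so its counterpart for $(\mathbb G_0,\mathbb G_1)$ has probability bounded away from zero for large $n$.

Choose $c=\delta/C$. For the candidates in (9) and (10), the exact KS tail functions converge uniformly to the tail function of $\|\mathbb B_0\|$, which is continuous and strictly decreasing. So on the event above, apart from probability $o(1)$, every $t$ with $|t-\xi|\le c\sqrt n$ satisfies
$$\min\{p_t^{\mathrm{left}},p_t^{\mathrm{right}}\}<\min\{p_{t^*}^{\mathrm{left}},p_{t^*}^{\mathrm{right}},1/2\}.$$
The two combinations apply $x\mapsto1-(1-x)^2$ and $x\mapsto\min\{2x,1\}$ to the smaller p-value. Both maps are nondecreasing, and both are strictly increasing on $[0,1/2]$. Therefore $p_t<p_{t^*}$ for all such $t$, and no maximizer lies within $c\sqrt n$ of $\xi$. $\square$
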